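# Nonconvex Meta-optimization via a Frozen Batch of Sublinear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-optimization for deep learning learns an optimizer on one frozen batch and deploys it on fresh data. We study how large that batch must be. The setting is one-pass training on $n\ge d$ examples of a nonconvex model with $d$ parameters, for large $d$. Each example has a bounded smooth loss and sees the parameters through a fixed number of sub-Gaussian linear measurements.

Consider all optimizers that are linear in past gradients, with scalar coefficients, unlimited memory and bounded total learning rate. We show that $d^{1-\varepsilon^{2+o(1)}}$ examples predict the expected test loss of all of them to within $\varepsilon$. A nearly optimal one can therefore be found from a vanishing fraction of the data of a single run. A lower bound, valid for $n\ge Cd/\varepsilon^2$, shows that this exponent cannot be improved in general.

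Adaptive methods behave differently. For every $k$, tuning one step size of a $(k+2)$-step sign descent with batches of size $\Theta(d)$ can require more than $d/\log^{(k)}d$ examples, where $\log^{(k)}$ is the $k$-fold iterated logarithm.

## 1. Introduction

Choosing an optimizer usually costs several training runs. Meta-optimization (Chen & Hazan, 2023) replaces this search by learning, with regret guarantees for convex problems. Anonymous (n.d.) extend it to nonconvex problems. Their theorem bounds gradient norms in terms of the best controller on convex subproblems generated by their own run. It does not compare with the loss that another optimizer would actually have reached.

Their experiments take another route. Because learning on changing mini-batches was unstable, they learn the optimizer on one frozen batch and deploy it unchanged. They leave open how large the batch should be and how to use it in a principled way. They also ask whether learned optimizers transfer across model sizes, and whether adaptive methods can be included.

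A batch of $o(d)$ examples is in general too small to train a model with $d$ parameters. Yet ranking optimizers requires knowing the loss at the end of each of their nonconvex trajectories, after $n\ge d$ examples. We show that such a batch nevertheless suffices for linear optimizers. All results concern one-pass training in large dimension, with bounded smooth losses and sub-Gaussian inputs, as specified in Section 2.

1. **Tuning needs less data than training.** For models with a fixed number of linear measurements, a dimension-independent number of statistics determines the test loss, up to $\varepsilon$, of every linear optimizer with bounded total learning rate (Theorem 3). These statistics can be estimated from $d^{1-\varepsilon^{2+o(1)}}$ examples (Theorem 4). For two-layer mean-field networks of any width, $d^{1-c(\varepsilon)}$ examples and a constant number of neurons suffice (Corollary 6).

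2. **The exponent is optimal.** For $n\ge Cd/\varepsilon^2$, every way of using a frozen batch needs more than $d^{1-C\varepsilon^2}$ examples in the worst case (Theorem 7).

3. **The guarantee fails for sign descent.** No bound of the form $d/\log d$, $d/\log\log d$, and so on holds for all constant numbers of steps with batches of size $\Theta(d)$ (Theorem 8).

The results are asymptotic, and their constants are large.

### 1.1. Related work

**Learning optimizers** Gupta & Roughgarden (2017) bound the number of whole problem instances needed to select a step size. Hu & Simchi-Levi (2026) learn a preconditioner online for nonconvex problems, with a stationarity guarantee. Yang et al. (2021) and Wen et al. (2026) study when hyperparameters tuned at a small scale remain good at a larger one. Bordelon & Mori (2026) derive optimal schedules for a random feature model. Our comparator is the true test loss of the globally best optimizer in the class, under an unknown data distribution. Metz et al. (2020) found empirically that a short list of optimizer settings serves many tasks, and Corollary 5 proves a statement of this kind.

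**Estimating learnability** The closest work is that of Kong & Valiant (2018), following Dicker (2014). They estimate the risk of the best linear regressor from about $d^{1-\sqrt\varepsilon}$ examples, prove a matching lower bound, and treat a Gaussian logistic model. They ask about other models and losses. Our statistics generalize theirs from paths to multigraphs. Our target is the outcome of a noisy nonconvex training run, uniformly over optimizers.

**Techniques** High-dimensional limits of SGD are known for specified data models (Saad & Solla, 1995; Ben Arous et al., 2022). Expanding polynomial iterations into trees and graphs is standard (Bayati et al., 2015; Gorini et al., 2026). We also use the trace estimator of Hutchinson (1989) and a mean-field coupling as in Mei et al. (2018). The lower bounds build on moment matching (Lepski et al., 1999; Cai & Low, 2011) and on hidden-direction instances obtained by $L^1$ duality (Diakonikolas et al., 2021).

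To our knowledge, two ingredients are new. One is a multiscale expansion that keeps the total degree of an entire training run near $\varepsilon^{-2}$. The other is a nested prior in which each sign step adds one logarithm to the lower bound.

## 2. Preliminaries

**Tasks** An example is a pair $z=(A,\ell)$ with $A\in\mathbb R^{w\times d}$ and $\ell:\mathbb R^w\to\mathbb R$. Its loss at $x\in\mathbb R^d$ is $f(x;z)=\ell(Ax)$. A task consists of a known starting point $x_1$ and an unknown distribution of examples. The test loss is $F(x)=\mathbb E f(x;z)$. We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for random vectors.

**Assumption 1.** *Every $\ell$ takes values in $[0,M]$ and has a $\beta$-Lipschitz gradient.*

**Assumption 2.** *For all $v\in\mathbb R^d$ and $p\ge2$, $\|Av\|_p\le\sqrt p\,\|v\|$.*

Any other sub-Gaussian constant can be absorbed into $\beta$ by rescaling $A$ and $\ell$. The label is part of $\ell$ and may depend on $A$ arbitrarily.

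For example, consider a network with a fixed number of first-layer neurons followed by trainable layers of fixed size, with a bounded smooth loss. Then $Ax$ lists the first-layer preactivations together with the later weights. No convexity is assumed.

**The benchmark class** Let $f_1,\dots,f_T$ be the average losses on $T$ independent batches of size $b$, and put $n=bT$. Fix a total learning rate $\tau$.

**Definition 1.** A *linear optimizer* $\pi\in\Pi(T,b)$ is an array of scalars $|h_{t,s}|\le\tau/T$, for $1\le s<t\le T+1$. Its iterates and cost are

$$x_t=x_1-\sum_{s<t}h_{t,s}\nabla f_s(x_s),\qquad J(\pi)=\mathbb E F(x_{T+1}).$$

Subject to the bound on $h$, this class includes learning-rate schedules, momentum, iterate averaging, and the gradient filters of any window length learned in Anonymous (n.d.). The gradients are those of the optimizer's own trajectory. The case $b=1$, $n=\Theta(d)$ is the usual scaling of high-dimensional SGD.

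**Frozen-batch meta-optimization** An *$\varepsilon$-tuner* for a class $\Pi'$ maps $m$ independent examples to some $\hat\pi\in\Pi'$. On every task satisfying the assumptions, it must achieve $J(\hat\pi)\le\inf_{\Pi'}J+\varepsilon$ with probability at least $2/3$.

## 3. Algorithm and guarantees

The algorithm does not minimize the loss on the frozen batch. It estimates statistics of the task from the batch. Let $\ell_\rho$ be the smoothing of $\ell$ at scale $\rho$, defined in Appendix A. A *feature* is a function $z\mapsto\partial^\alpha\ell_\rho(Ax_1)$, where $\alpha$ is a multi-index.

**Definition 2.** A *diagram* $\Gamma$ is a connected multigraph $(V,E)$ without loops. Each vertex $i$ carries a product of features $\phi_i$. Each end $(e,i)$ of an edge carries a row index, and $a_{e,i}(z)$ denotes that row of $A$. For independent examples $z_i$, the *value* of the diagram is

$$\theta(\Gamma)=d^{-(|E|-|V|+1)}\;\mathbb E\Big[\prod_{i\in V}\phi_i(z_i)\prod_{e=\{i,j\}\in E}\langle a_{e,i}(z_i),a_{e,j}(z_j)\rangle\Big].$$

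In this section $M,\beta,w,\tau$ and $\gamma>0$ are fixed, and the constants $c,C>0$ depend only on them. The constants $C_\varepsilon$ and $d_0$, and those in $O(\cdot)$, may also depend on $\varepsilon\in(0,1)$. None depends on $d$, $T$, $b$ or the task.

**Theorem 3.** *There is a set $\mathcal G$ of at most $C_\varepsilon$ diagrams, each with at most $K=\lceil C\varepsilon^{-2-\gamma}\rceil$ vertices, with the following property. For every $d\ge d_0$ and every linear optimizer $\pi$ with $n\ge d$, there are coefficients $|c_\Gamma(\pi)|\le C_\varepsilon$, depending only on $\pi$ and $d$, such that every task satisfying Assumptions 1 and 2 has*

$$\Big|J(\pi)-\sum_{\Gamma\in\mathcal G}c_\Gamma(\pi)\,\theta(\Gamma)\Big|\le\varepsilon .$$

The optimizer enters only through the coefficients, and the task only through the values. Algorithm 1 estimates the values.

---

**Algorithm 1** Frozen-batch meta-optimization

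**Require:** class $\Pi'$, repetition count $R$, and $\mathcal G,K,c_\Gamma$ from Theorem 3 at accuracy $\varepsilon/6$.

1. Draw a batch of $m=RK\lceil d^{1-1/K}\rceil$ examples. Split it into $R$ parts, each with $K$ equal groups.
2. **for** each $\Gamma\in\mathcal G$ and each part **do**
   - Choose a rooted spanning tree of $\Gamma$. Let $e(i)$ be the edge from $i$ to its parent. Give each vertex $i$ its own group $B_i$.
   - For each non-tree edge $e$, draw $\xi_e$ uniformly from $\{\pm d^{-1/2}\}^d$. At both endpoints $i$, multiply $\phi_i$ by $\langle a_{e,i},\xi_e\rangle$. Call the resulting functions $\tilde\phi_i$.
   - From the leaves up, set $g_i(z)=\tilde\phi_i(z)\prod_{j\text{ child of }i}\langle a_{e(j),i}(z),v_j\rangle$. If $i$ is not the root, set $v_i=|B_i|^{-1}\sum_{z\in B_i}g_i(z)\,a_{e(i),i}(z)$.
   - Record the average of $g_{\rm root}$ over the root's group.
3. Let $\hat\theta(\Gamma)$ be the mean of the $R$ records for $\Gamma$, and set $\hat J(\pi)=\sum_\Gamma c_\Gamma(\pi)\hat\theta(\Gamma)$.
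4. **return** $\hat\pi\in\Pi'$ with $\hat J(\hat\pi)\le\inf_{\Pi'}\hat J+\varepsilon/3$.

---

**Theorem 4.** *Under Assumptions 1 and 2, for $d\ge d_0$ and a suitable $R=O(1)$, Algorithm 1 uses*

$$m\le d^{\,1-c\varepsilon^{2+\gamma}}$$

*examples. With probability at least $0.99$, $|\hat J(\pi)-J(\pi)|\le\varepsilon/3$ holds simultaneously for all linear optimizers with $n\ge d$. The algorithm is therefore an $\varepsilon$-tuner for every class of such optimizers. Computing $\hat\theta$ takes $O(md)$ arithmetic operations and $O(m)$ feature evaluations.*

A feature is a $w$-dimensional integral. For comparison, reading the data of one run takes $nd$ operations.

Replacing the last row of $h$ by row $t$ shows that $\mathbb EF(x_t)$ is also predicted for every $t$. The theorem thus covers the average loss over an episode, which is the cost used in meta-optimization.

**Corollary 5.** *For $d\ge d_0$, every class $\Pi'$ of linear optimizers with $n\ge d$ has a subset of size at most $C_\varepsilon$ that contains an $\varepsilon$-optimal member of $\Pi'$ for every task satisfying Assumptions 1 and 2.*

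Step 4 can therefore search a list of constant length, at an extra loss of $\varepsilon$. The list and its coefficients are computed once, without data. We do not bound the cost of this preprocessing.

The next corollary removes the dependence on width for two-layer networks. Let

$$N(a)=\frac1W\sum_{i=1}^W\sigma(\langle x_i,a\rangle,c_i),\qquad a\in\mathbb R^d,$$

with loss $L(N(a),y)\ge0$. All $x_i$ and $c_i$ are trained from an arbitrary initialization. The optimizer's coefficients are multiplied by $W$, as usual in mean-field scaling.

**Corollary 6.** *Suppose $a^\top$ satisfies Assumption 2, and $\sigma$ and $L(\cdot,y)$ are uniformly bounded together with their first two derivatives. For every $\varepsilon$ there are $c(\varepsilon)>0$ and $d_0$, independent of $W$, such that the following holds for $d\ge d_0$. From $d^{1-c(\varepsilon)}$ examples and $O(1)$ sampled initial neurons, one can predict $J(\pi)$ to within $\varepsilon$ for all linear optimizers with $n\ge d$, with probability at least $0.99$.*

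The proofs are in Appendix B.

## 4. Lower bounds

In this section $M$ and $\beta$ are suitable absolute constants. The bounds hold for every use of the frozen batch, regardless of computation.

**Theorem 7.** *Let $w=\tau=2$. There are absolute constants $C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $d\ge d_0(\varepsilon)$. For all $T\ge2$ and $b$ with $bT\ge Cd/\varepsilon^2$, every $\varepsilon$-tuner for $\Pi(T,b)$ needs more than $d^{1-C\varepsilon^2}$ examples.*

In this regime, Theorems 4 and 7 show that the optimal size of the frozen batch is $d^{1-\varepsilon^{2+o(1)}}$, where $d\to\infty$ first and then $\varepsilon\to0$.

Now consider sign descent, $x_{t+1}=x_t-\eta_t\operatorname{sign}(\nabla f_t(x_t))$. This is Adam with both decay parameters and the stabilizing constant set to zero.

**Theorem 8.** *Let $w=4$. For every integer $k\ge1$ there are constants $B,C,d_0$ such that, for each $d\ge d_0$, there are step sizes $\eta_1,\dots,\eta_{k+2}\in(0,C/\sqrt d\,]$ with the following property. Consider sign descent with these step sizes and batch size $Bd$, where the last step size is multiplied by a tunable factor $\lambda\in[1,2]$. Every $\tfrac14$-tuner for this class needs more than $d/\log^{(k)}d$ examples.*

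These runs use $O(d)$ examples and move a bounded distance, as linear optimizers with $n=\Theta(d)$ do. On the same tasks, Theorem 4 tunes the linear class with polynomially fewer examples. The proofs are in Appendix C.

## 5. Conclusion

For the nonconvex models studied here, a frozen batch that is too small to train on is enough to find a nearly optimal linear optimizer. We determined the exponent of the required batch size. For sign descent, the worst-case saving over $d$ can be smaller than any given iterated logarithm. The distinction between linear and adaptive optimizers, which enters the control formulation for technical reasons, thus has a statistical counterpart.

## References

Anonymous. Meta-optimization for deep learning via nonstochastic control. Manuscript, n.d.

Bayati, M., Lelarge, M., and Montanari, A. Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*, 2015.

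Ben Arous, G., Gheissari, R., and Jagannath, A. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. In *NeurIPS*, 2022.

Bordelon, B. and Mori, F. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

Chen, X. and Hazan, E. Online control for meta-optimization. In *NeurIPS*, 2023.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

Dicker, L. H. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

Gorini, N., Jones, C., Kunisky, D., and Pesenti, L. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

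Gupta, R. and Roughgarden, T. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.

Hu, H. and Simchi-Levi, D. Optimizing the preconditioner: A black-box online-to-nonconvex conversion with static regret minimization oracles. arXiv:2607.17607, 2026.

Hutchinson, M. F. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation*, 1989.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Mei, S., Montanari, A., and Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

Metz, L., et al. Using a thousand optimization tasks to learn hyperparameter search strategies. arXiv:2002.11887, 2020.

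Saad, D. and Solla, S. A. On-line learning in soft committee machines. *Physical Review E*, 1995.

Wen, G. G., Bietti, A., Ghosh, N., Misiakiewicz, T., and Wu, D. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

Yang, G., et al. Tuning large neural networks via zero-shot hyperparameter transfer. In *NeurIPS*, 2021.

## A. Additional preliminaries

**Standard inequalities** We use the following three results.

- *Burkholder.* Martingale differences in a Hilbert space satisfy $\|\sum_s\Delta_s\|_p\le C_p(\sum_s\|\Delta_s\|_p^2)^{1/2}$ for $p\ge2$.
- *Bernstein.* An entire function $\Phi$ of exponential type $\sigma$ satisfies $\|\Phi'\|\le\sigma\|\Phi\|$, both in $L^1(\mathbb R)$ and in $L^\infty(\mathbb R)$.
- *Hypercontractivity.* A polynomial $P$ of degree at most $k$ in a standard Gaussian satisfies $\|P\|_4\le3^{k/2}\|P\|_2$. By Hölder's inequality, $\|P\|_2\le3^k\|P\|_1$.

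Assumption 1 implies that $\ell$ is $G$-Lipschitz, with $G=\sqrt{2\beta M}$.

**Smoothing** Fix a Schwartz probability density $\zeta$ on $\mathbb R^w$ whose Fourier transform is supported in the unit ball. Set

$$c_w=\int\|\xi\|\zeta(\xi)\,d\xi,\qquad \psi_\rho(u)=\int\psi(u-\rho\xi)\zeta(\xi)\,d\xi .$$

By Bernstein's inequality along lines, every iterated derivative of $\zeta$ in unit directions has $L^1$ norm at most one. Hence every $L$-Lipschitz map $\psi$ satisfies

$$\|\psi(u)-\psi_\rho(u)\|\le c_wL\rho,\qquad \|D^k\psi_\rho(u)\|_{\rm op}\le L\rho^{1-k}\quad(k\ge1).\tag{1}$$

For the same reason, features are bounded: $|\partial^\alpha\ell_\rho|\le M\rho^{-|\alpha|}$.

## B. Proofs for Section 3

Replacing $\ell$ by $\ell(Ax_1+\cdot)$, we assume $x_1=0$. We also assume $b=1$. To reduce to this case, list the examples individually, divide the coefficients by $b$, and use coefficient zero within a batch. Then

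$$x_t=-\sum_{s<t}h_{t,s}A_s^\top\nabla\ell_s(A_sx_s),\qquad |h_{t,s}|\le\tau/n,\qquad t\le n+1 .$$

Let $z_{n+1}$ be an independent test example. Write $\mathbb E_s$ for expectation given $z_1,\dots,z_s$.

Call a family of random vectors *tame* if, for every $p$, its $L^p$ norms are bounded independently of $d$, $n$, the time indices, the optimizer and the task. Sums and products preserve tameness. If $X$ is tame and independent of $A_t$, then $A_tX$ is tame by Assumption 2.

### B.1. Two lemmas

**Lemma 9.** *Let $y_s\in\mathbb R^w$ be tame functions of $z_1,\dots,z_s$. Put $\nu_s=(\mathbb E_{s-1}\|y_s\|^4)^{1/4}$ and $X_t=\sum_{s<t}h_{t,s}A_s^\top y_s$. Then $X_t$ is tame, and $\mathbb E\|X_t\|^2\le16\tau^2n^{-1}\sum_{s<t}\mathbb E\nu_s^2$. Moreover, with probability $1-O(1/n)$, for all $t\le n+1$,*

$$\|X_t\|\le4\tau\Big(\frac1n\sum_{s<t}\nu_s^2\Big)^{1/2}+n^{-1/8}.$$

*Proof.* Fix $t$. Testing against unit vectors gives $\|\mathbb E_{s-1}A_s^\top y_s\|\le\sqrt2\,\nu_s$. So the sum of the conditional means in $X_t$ has norm at most $\sqrt2\,\tau(n^{-1}\sum_{s<t}\nu_s^2)^{1/2}$.

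Let $\Delta_s=h_{t,s}(A_s^\top y_s-\mathbb E_{s-1}A_s^\top y_s)$, with partial sums $S_s$. Assumption 2 and Minkowski's inequality bound the $L^p$ norm of $\|A\|_F$ by $\sqrt{pd}$. Since $d\le n$, the vectors $\sqrt n\,\Delta_s$ are tame, and

$$\mathbb E_{s-1}\|\Delta_s\|^2\le4\tau^2\nu_s^2/n .$$

This gives the second-moment bound. Burkholder's inequality shows that $S_s$ and $X_t$ are tame.

Next,

$$\|S_{t-1}\|^2-\sum_{s<t}\mathbb E_{s-1}\|\Delta_s\|^2=\sum_{s<t}\Big(2\langle S_{s-1},\Delta_s\rangle+\|\Delta_s\|^2-\mathbb E_{s-1}\|\Delta_s\|^2\Big).$$

The summands are martingale differences. They are tame after multiplication by $n$, because

$$|\langle S_{s-1},\Delta_s\rangle|\le\frac\tau n\Big(\|A_sS_{s-1}\|\,\|y_s\|+\sqrt2\,\nu_s\|S_{s-1}\|\Big).$$

By Burkholder's inequality the sum has $L^8$ norm $O(n^{-1/2})$. It therefore exceeds $n^{-1/4}$ with probability $O(n^{-2})$. A union bound over $t$, together with $\sqrt2+2\le4$, finishes the proof. ∎

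The next lemma assigns high Taylor degree only to the large summands of an argument.

**Lemma 10.** *Let $\delta\in(0,\frac12]$, $\rho>0$ and $j\ge0$. For $1\le i\le j$, put $s_i=\delta^{i-j}$ and $k_i=\lceil161s_i^2\rceil$. Let $P^j_\rho[\psi](u_1,\dots,u_j)$ consist of the Taylor terms of $\psi_\rho(u_1+\dots+u_j)$ at zero that have degree less than $k_i$ in each $u_i$.*

*Suppose $\psi$ is $L$-Lipschitz and $\|U_i\|_p\le\sqrt p\,\rho s_i$ for all $p\ge2$. The map $\psi$ and the vectors $U_i$ may be random and dependent. Then*

$$\big\|\psi(U_1+\dots+U_j)-P^j_\rho[\psi](U_1,\dots,U_j)\big\|_4\le(c_w+1)L\rho .$$

*Proof.* Let $\mathcal T_i$ be Taylor truncation in $u_i$. We have

$$I-\mathcal T_1\cdots\mathcal T_j=\sum_i(I-\mathcal T_i)\,\mathcal T_{i+1}\cdots\mathcal T_j .$$

Apply this to $\psi_\rho(u_1+\dots+u_j)$. In the $i$-th term, expand in $u_{i+1},\dots,u_j$, and bound the Taylor remainder in $u_i$ of each coefficient by (1). The term is then at most

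$$L\rho\,\frac{(\|U_i\|/\rho)^{k_i}}{k_i!}\,e^{V},\qquad V=\sum_{l>i}\|U_l\|/\rho .$$

Write $s=s_i$ and $k=k_i$. Since $\delta\le\frac12$, we have $\|V\|_p\le s\sqrt p$. Expanding the exponential gives $\mathbb Ee^{V^2/(4es^2)}\le2$. Since $8V\le V^2/(4es^2)+64es^2$, it follows that $\|e^V\|_8\le2e^{22s^2}$.

Using $k!\ge(k/e)^k$ and $161\ge8e^3$,

$$\Big\|\frac{(\|U_i\|/\rho)^k}{k!}\Big\|_8\le\Big(\frac{8e^2s^2}{k}\Big)^{k/2}\le e^{-80s^2}.$$

By Hölder's inequality, the total truncation error in $L^4$ is at most $L\rho\sum_i2e^{-58s_i^2}\le L\rho$. Adding the smoothing error from (1) proves the lemma. ∎

### B.2. Proof of Theorem 3

**Polynomial approximation of the run** Choose $\delta\le\frac12$ with $\delta^{-2}+162\le\delta^{-2-\gamma}$. Choose a positive integer $\Lambda$ with

$$\sqrt\Lambda\ge\max\{16\tau G,\ 32\tau\beta(c_w+2)\delta^{-2}\}.$$

Neither $\delta$ nor $\Lambda$ depends on $\varepsilon$. Put $W_t=2^{\lceil\Lambda(t-1)/n\rceil}\in[1,2^\Lambda]$. Comparison with an integral gives

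$$\frac1n\sum_{s<t}W_s^2\le4\int_0^{(t-1)/n}4^{\Lambda u}\,du\le\frac{4W_t^2}{\Lambda}.\tag{2}$$

Let $\rho_{j,t}=2\delta^{j-1}W_t$ and $x^0_t=0$. Define recursively

$$U^i_t=A_t(x^i_t-x^{i-1}_t),\qquad y^j_t=P^j_{\rho_{j,t}}[\nabla\ell_t](U^1_t,\dots,U^j_t),\qquad x^{j+1}_t=-\sum_{s<t}h_{t,s}A_s^\top y^j_s .$$

For each fixed $j$, these vectors are tame by induction and Lemma 9.

Let $\mathcal E_{j,t}$ be the event that $\|x^i_t-x_t\|\le\delta^iW_t$ for all $0\le i\le j$. It is determined by $z_1,\dots,z_{t-1}$. We claim that, for fixed $j$ and large $n$, the event $\bigcap_t\mathcal E_{j,t}$ has probability $1-O(1/n)$.

For $j=0$, apply Lemma 9 to $y_s=\nabla\ell_s(A_sx_s)$, for which $\nu_s\le GW_s$. By (2),

$$\|x_t\|\le8\tau GW_t/\sqrt\Lambda+n^{-1/8}\le W_t .$$

For the induction step, on $\mathcal E_{j,t}$ we have $\|x^i_t-x^{i-1}_t\|\le2\delta^{i-1}W_t=\rho_{j,t}\delta^{i-j}$. Lemma 10 therefore applies conditionally on the past. Since $\sum_iU^i_t=A_tx^j_t$, on this event

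$$\big(\mathbb E_{t-1}\|\nabla\ell_t(A_tx_t)-y^j_t\|^4\big)^{1/4}\le2\beta\delta^jW_t+(c_w+1)\beta\rho_{j,t}\le2(c_w+2)\beta\delta^{j-1}W_t.\tag{3}$$

Apply Lemma 9 to these differences and use (2). With probability $1-O(1/n)$, for all $t$,

$$\|x^{j+1}_t-x_t\|\le\frac{16\tau\beta(c_w+2)}{\sqrt\Lambda}\,\delta^{j-1}W_t+n^{-1/8}\le\delta^{j+1}W_t .$$

This proves the claim.

Now let $Y=P^j_{\rho_{j,n+1}}[\ell_{n+1}](U^1_{n+1},\dots,U^j_{n+1})$. On $\mathcal E_{j,n+1}$, argue as in (3) with $\ell$ in place of $\nabla\ell$. Off this event, use tameness and Cauchy–Schwarz. This gives

$$|J(\pi)-\mathbb EY|\le2(c_w+2)G\,2^\Lambda\delta^{j-1}+O(n^{-1/2}).$$

Take the least $j\ge1$ for which the first term is at most $\varepsilon/2$. Then $\delta^{-j}\le C/\varepsilon$, and $|J(\pi)-\mathbb EY|\le\varepsilon$ for $n\ge d\ge d_0$.

**Expansion into trees** Call the $\Lambda+1$ level sets of $t\mapsto W_t$ *epochs*. A *pattern* is a rooted tree with a feature and an epoch at each vertex, and a row index at each end of each edge. Its value at time $t$ is

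$$\sum_s\ \prod_i\phi_i(z_{s(i)})\prod_{e=(p,q)}h_{s(p),s(q)}\,\langle a_{e,p}(z_{s(p)}),a_{e,q}(z_{s(q)})\rangle .\tag{4}$$

Here $p$ is the parent of $q$. The sum ranges over maps $s$ from vertices to times that send the root to $t$, send each vertex into its epoch, and satisfy $s(q)<s(p)$.

Define $K_1=1$ and $K_{i+1}=1+161\sum_{l\le i}\delta^{-2(i-l)}K_l$. By induction, each coordinate of $y^i_t$ is a linear combination of patterns with at most $K_{i+1}$ vertices. Indeed, the coefficient of a Taylor monomial supplies the feature at the root. Each of its at most $161\delta^{-2(i-l)}$ factors from $U^l_t$ attaches one subtree with at most $K_l$ vertices. The patterns and their coefficients do not depend on $d$, $n$, $\pi$ or the task.

The same expansion holds for $Y$, with at most $K_{j+1}$ vertices. The sums $\Sigma_i=\sum_{l\le i}\delta^{-2(i-l)}K_l$ satisfy $\Sigma_1=1$ and $\Sigma_{i+1}\le(\delta^{-2}+162)\Sigma_i$. Hence

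$$K_{j+1}\le\Sigma_{j+1}\le\delta^{-(2+\gamma)j}\le C\varepsilon^{-2-\gamma}.$$

**From trees to diagrams** In (4) with $t=n+1$, group the maps $s$ according to which vertices receive equal times. Merging those vertices produces a diagram $\Gamma=(V,E)$. It has no loops, since adjacent vertices have different times.

Each term in the group has expectation $(\prod h)\,d^{|E|-|V|+1}\theta(\Gamma)$, and the group has at most $n^{|V|-1}$ terms. Its total coefficient depends only on $\pi$ and $d$, and has absolute value at most

$$n^{|V|-1}(\tau/n)^{|E|}d^{|E|-|V|+1}=\tau^{|E|}(d/n)^{|E|-|V|+1}\le\tau^{|E|}.$$

Summing over the finitely many patterns and groups gives $\mathbb EY=\sum_\Gamma c_\Gamma(\pi)\theta(\Gamma)$. ∎

### B.3. Estimating the values

**Lemma 11.** *For a fixed multigraph with arbitrary tame vertex functions, $\theta(\Gamma)=O(1)$.*

*Proof.* First suppose $\Gamma$ is a tree. Run the recursion of Algorithm 1 with expectations in place of averages, so that $\theta(\Gamma)=\mathbb Eg_{\rm root}$. If the vectors $v_j$ at the children of $i$ are bounded, then $g_i$ is tame by Assumption 2. Testing against unit vectors then gives $\|v_i\|\le\sqrt2\|g_i\|_2=O(1)$. Induction from the leaves proves the bound.

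In general, use $\mathbb E_\xi\langle a,\xi\rangle\langle a',\xi\rangle=\langle a,a'\rangle/d$ on each of the $|E|-|V|+1$ non-tree edges. This expresses $\theta(\Gamma)$ as the expectation over $\xi$ of the value of the spanning tree with vertex functions $\tilde\phi_i$. These functions are tame uniformly in $\xi$, because each $\xi_e$ is a unit vector. ∎

*Proof of Theorem 4.* Let $m'=\lceil d^{1-1/K}\rceil$. One record is the average, over all choices of one example from each group $B_i$, of

$$\prod_i\tilde\phi_i(z_i)\prod_{\text{tree edges }e=\{i,j\}}\langle a_{e,i}(z_i),a_{e,j}(z_j)\rangle .$$

By the preceding proof, it is unbiased for $\theta(\Gamma)$.

Condition on $\xi$ and square the record. Pairs of choices that agree exactly on $S\subseteq V$ form a fraction at most $(m')^{-|S|}$ of all pairs. If $S$ is empty, their expected product is $O(1)$. Otherwise it corresponds to two copies of the tree glued along $S$. This graph is connected, with $2|V|-2$ edges and $2|V|-|S|$ vertices, so Lemma 11 bounds the expected product by $O(d^{|S|-1})$. Since

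$$d^{|S|-1}(m')^{-|S|}\le d^{|S|/K-1}\le1,$$

each record has second moment $O(1)$.

The $R$ records for a diagram are independent. Therefore

$$\mathbb E\sup_\pi\Big|\sum_\Gamma c_\Gamma(\pi)\big(\hat\theta(\Gamma)-\theta(\Gamma)\big)\Big|\le C_\varepsilon\sum_\Gamma\mathbb E|\hat\theta(\Gamma)-\theta(\Gamma)|=O(R^{-1/2}).$$

For a large constant $R$, the supremum is at most $\varepsilon/6$ with probability at least $0.99$. Adding the error from Theorem 3 gives the uniform bound.

Finally, $m\le d^{1-1/(2K)}$ for large $d$, and each diagram needs $O(1)$ vector operations per example. ∎

### B.4. Proofs of the corollaries

*Proof of Corollary 5.* Apply Theorem 3 at accuracy $\varepsilon/4$. The vectors $(c_\Gamma(\pi))_\Gamma$ lie in a fixed cube, and the values $\theta(\Gamma)$ are bounded by Lemma 11. Divide the cube into small cells, and choose one optimizer from each cell that $\Pi'$ meets. For a small enough cell size, depending only on $\varepsilon$ and the fixed parameters, two optimizers in the same cell have costs within $3\varepsilon/4$ on every task. ∎

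*Proof of Corollary 6.* Sample $k$ neurons independently and uniformly. Train this subnetwork in mean-field scaling, on the same examples as the full network. Write $p_i=(x_i,c_i)$ and $\bar A=\operatorname{diag}(a^\top,1)$. In either network,

$$p_{i,t}=p_{i,1}-\sum_{s<t}h_{t,s}\bar A_s^\top\,L'(N_s(a_s),y_s)\,\nabla\sigma(\bar A_sp_{i,s}).$$

Let $e_t^2$ be the mean squared distance between a sampled neuron and its counterpart in the full network.

The sampled indices are independent of the full run. So the average output of the counterparts differs from the full output by at most $C/\sqrt k$ in $L^4$. By bounded derivatives and Assumption 2, the difference between the two vectors $L'\nabla\sigma$ satisfies $\mathbb E\nu_s^2\le C(e_s^2+1/k)$, in the notation of Lemma 9. Here we condition on the sampled indices from the start, and $C$ is independent of $k$ and $W$.

The second-moment bound in Lemma 9 holds in dimension $d+1\le2n$ with a larger constant. It gives

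$$e_t^2\le\frac Cn\sum_{s<t}(e_s^2+1/k).$$

Grönwall's inequality yields $e_t^2\le C/k$. Thus, for every $\pi$, the cost of the full network is within $C/\sqrt k$ of the mean cost of the subnetwork.

Fix $k=\lceil C\varepsilon^{-2}\rceil$. Each subnetwork is a task with $w=2k$ and $k(d+1)$ parameters. Pad its run with unused examples to length $2kn$, so that the total learning rate is at most $2k^2\tau$. Theorem 3 then applies, with coefficients that do not depend on the sampled neurons.

It remains to estimate the mean of each $\theta(\Gamma)$ over the sampled neurons. Run Algorithm 1 with a fresh sample of neurons for each part. The records are independent, unbiased for these means, and bounded in second moment. The proof of Theorem 4 then applies. ∎

## C. Proofs for Section 4

Both constructions start at $x_1=0$. They satisfy Assumption 2 up to an absolute factor, which we absorb into $\beta$. Notation is local to each subsection.

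### C.1. Linear optimizers

**Lemma 12.** *Let $k\ge2$, $\omega^2\ge10k$ and $Z\sim N(0,1)$. There is a function $\chi:\mathbb R\to[-1,1]$ that is orthogonal under the law of $Z$ to all polynomials of degree less than $k$, and satisfies $\mathbb E\chi(Z)\cos\omega Z\ge\frac14$.*

*Proof.* By $L^1$–$L^\infty$ duality, it suffices to show that no such polynomial $P$ has $\mathbb E|\cos\omega Z-P(Z)|\le\frac14$. Suppose one does. Then $\|P\|_2\le\frac54\,3^k$ by hypercontractivity.

The squared moduli of the Hermite coefficients of $e^{i\omega Z}$ are the Poisson$(\omega^2)$ probabilities. So the projection of $\cos\omega Z$ onto degrees less than $k$ has squared norm at most $e^{k-(1-1/e)\omega^2}\le e^{-5k}$. Consequently

$$\tfrac12\le\mathbb E\cos^2\omega Z\le\tfrac14+\tfrac54(3e^{-5/2})^k<\tfrac12,$$

a contradiction. ∎

*Proof of Theorem 7.* Let $k$ be large. Let $\omega$ be the least multiple of $2\pi$ with $\omega^2\ge10k$, and take $\chi$ from Lemma 12.

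**The tasks** Put $D=d-1$. Draw $v\in\{\pm D^{-1/2}\}^D$ and $\sigma\in\{\pm1\}$ uniformly and independently, and set $e=(v,1)$. An example has rows

$$a^1=e+\omega^{-2}(g',0),\qquad a^2=(g,y).$$

Here $g$ and $g'$ are standard Gaussian vectors, and $g'$ is independent of $(g,y)$. The sign $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid g]=\sigma\chi(\langle g,v\rangle)$.

Fix a smooth compactly supported $\psi$ with $\psi(u)=u$ on $[-5,5]$. With $c=1/600$, let

$$\ell(u)=M_0-\psi(u_1)+c\,\omega^{-2}\sin\omega u_2,$$

where the absolute constant $M_0$ makes $\ell$ nonnegative.

**The cost of an optimizer** Let $Q(x)=c\,\omega^{-2}\,\mathbb E\sin(\omega\langle a^2,x\rangle)$. The second-moment matrix of $a^2$ is the identity. Hence $|Q|\le c\,\omega^{-2}$, $\|\nabla Q\|\le c/\omega$, and $\nabla Q$ is $c$-Lipschitz.

Let $\tilde x_t$ be the run of $\pi$ with exact gradients on $\tilde F(x)=M_0-\psi(\langle e,x\rangle)+Q(x)$. Put $\alpha_t=\sum_{s<t}h_{t,s}\in[-2,2]$. By induction,

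$$\tilde x_t=\alpha_te-\sum_{s<t}h_{t,s}\nabla Q(\tilde x_s),\qquad\|\tilde x_t-\alpha_te\|\le2c/\omega,\qquad|\langle e,\tilde x_t\rangle|\le5 .$$

At these points, $F-\tilde F$ and its gradient have size at most $C\omega^{-2}$. In the true run, each weighted sum of mini-batch gradient errors has $L^2$ norm at most $C\sqrt{d/n}$, by orthogonality of martingale differences. Both $F$ and $\nabla F$ are Lipschitz with absolute constants. Grönwall's inequality therefore gives

$$|J(\pi)-\tilde F(\tilde x_{T+1})|\le C\big(\omega^{-2}+\sqrt{d/n}\big).$$

The pair $(Z,y)$, where $Z=\langle g,v\rangle$, has density $1+\sigma y\chi(Z)$ relative to a Gaussian and an independent uniform sign. Write $\mathbb E_0$ for expectation under the latter law. By symmetry,

$$\langle e,\nabla Q(\alpha e)\rangle=\frac{\sigma c}{\omega}\,\Xi(\alpha),\qquad\Xi(\alpha)=\mathbb E_0\big[y\chi(Z)(Z+y)\cos(\omega\alpha(Z+y))\big].$$

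We have $\Xi(0)=0$. Since $\omega\in2\pi\mathbb Z$, we also have $\Xi(1)=\mathbb E\chi(Z)\cos\omega Z\ge\frac14$.

Combining these estimates, $J(\pi)$ differs from

$$\bar J_\sigma(\pi)=M_0-2\alpha_{T+1}+\frac{\sigma c}{\omega}\sum_{s\le T}h_{T+1,s}\,\Xi(\alpha_s)$$

by at most $6c^2/\omega+C(\omega^{-2}+\sqrt{d/n})$. This is at most $c/(50\omega)$ when $k$ exceeds an absolute constant and $n\ge C'kd$.

Consider optimizers with $h_{T+1,s}=2/T$ for all $s$. Setting the other rows to zero shows that $\inf\bar J_+\le M_0-4$. Alternatively, set $h_{t,s}=1/(t-1)$ in the $\lfloor T/2\rfloor\ge T/3$ rows with $T/2+1\le t\le T$, and set the remaining rows to zero. This shows that $\inf\bar J_-\le M_0-4-c/(6\omega)$.

On the other hand, $\bar J_+(\pi)+\bar J_-(\pi)\ge2M_0-8$ for every $\pi$. So each $\pi$ has a sign $\sigma$ for which its true excess cost, for every $v$, is at least

$$\frac c{12\omega}-\frac c{25\omega}>\frac c{24\omega}.$$

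A $c/(24\omega)$-tuner therefore determines $\sigma$ with probability at least $2/3$.

**The batch does not reveal $\sigma$** Suppose $m\le d^{1-1/k}$, with $k$ fixed and $d\to\infty$. Compare the law of the batch given $\sigma$ with the law in which the $y$'s are replaced by independent uniform signs.

Let $v$ and $v'$ be independent draws from the posterior given the first rows, and put $\rho=\langle v,v'\rangle$. The likelihood ratio has second moment

$$\mathbb E\Big(1+\mathbb E_g\,\chi(\langle g,v\rangle)\chi(\langle g,v'\rangle)\Big)^m\le\mathbb E\,e^{m|\rho|^k}.$$

The inequality holds because the Hermite expansion of $\chi$ starts at degree $k$ and has norm at most one.

Put $s=m\omega^4/D=o(1)$. A sufficient statistic for $v_j$ is $Y_j\sim N(\sqrt{sD}\,v_j,1)$, and the posterior mean of $\sqrt D\,v_j$ is $\tanh(\sqrt s\,Y_j)$. Thus $\rho$ is an average of $D$ independent signs with common mean $\mu$, where $0\le\mu\le s(1+s)\le2s$. It follows that

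$$m|\rho|^k\le m(4s)^k+4^km(\rho-\mu)^2 .$$

The first term is $O(m^{k+1}/d^k)=o(1)$. By Hoeffding's lemma, $\rho-\mu$ is sub-Gaussian with variance proxy $1/D$, so

$$\mathbb Ee^{4^km(\rho-\mu)^2}\le(1-2\cdot4^km/D)^{-1/2}\to1 .$$

The laws for $\sigma=\pm1$ therefore have total variation distance $o(1)$, which rules out the tuner. Taking $k=\lfloor c_1\varepsilon^{-2}\rfloor$, with $c_1$ small enough that $c/(24\omega)\ge\varepsilon$, proves the theorem. ∎

### C.2. Sign descent

The construction uses a random variable that is positive with high probability, although its low moments are those of a symmetric variable.

**Lemma 13.** *For $c\in(0,\frac1{16}]$ and an integer $L\ge1$, there is a probability measure $\nu$ on $[-L,L]$ such that $\nu(\{c\})\ge1-10c$, $\int s^2d\nu\le1$, and all odd moments of order at most $L$ vanish.*

*Proof.* Let $P$ be an odd polynomial of degree at most $L$ with $|P(s)|\le1+s^2$ on $[0,L]$. The function

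$$\Phi(t)=P\big(L\sin(t/L)\big)\,\Big(\frac{\sin t}{t}\Big)^2$$

has exponential type at most $3$, is bounded by $2$ on $\mathbb R$, and vanishes at zero. Bernstein's inequality gives $|\Phi(t)|\le6|t|$. At $t=L\arcsin(c/L)\le\pi c/2$, this yields $|P(c)|\le10c$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[0,L]$ with $\int(1+s^2)\,d|\mu|\le10c$, such that $P(c)=\int P\,d\mu$ for all odd $P$ of degree at most $L$. Add the point mass at $c$, the measure $\mu_-$, and the reflection of $\mu_+$. Normalizing this sum gives $\nu$. ∎

*Proof of Theorem 8.* We encode a hidden sign $\sigma$ through $r=k+1$ levels. Sign descent will decode one level per step. Constants in $O(\cdot)$ depend only on $k$.

**The prior** Let $c_0\le\frac1{16}$ be a small absolute constant, and set

$$c_{l+1}=c_l^{10},\qquad\alpha_l=c_l^2,\qquad q_l=\lceil\alpha_l^{-4}\rceil .$$

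Put $L_{-1}=d$. For $0\le l<r$, let $L_l$ be the least power of two with $2^{L_l}\ge L_{l-1}^3$. Then $L_l=\Theta(\log^{(l+1)}d)$. Define index sets

$$I_0=[L_0^2]\times\dots\times[L_{r-1}^2]\times[N],\qquad I_{l+1}=I_l\times[q_l],$$

with $N$ maximal subject to $\sum_{l=0}^r|I_l|\le d$. Each $|I_l|$ is $\Theta(d)$. We treat these sets as disjoint blocks of coordinates of $\mathbb R^d$.

Let $H_l$ act on $\mathbb R^{I_l}$ by the normalized Walsh–Hadamard matrix along the factor $[L_l^2]$, which we call axis $l$. It is symmetric and orthogonal, and its nonzero entries are $\pm1/L_l$.

Draw $\sigma$ uniformly and set $\sigma^0_i=\sigma$ for all $i\in I_0$. For $l=0,\dots,r-1$, generate the next level as follows.

1. Set $s^l_i=\sigma^l_i\xi^l_i$, where the $\xi^l_i$ are independent draws from Lemma 13 with parameters $(c_l,L_l)$.
2. Set $u^l=H_ls^l$. For $(i,j)\in I_{l+1}$, draw conditionally independent signs $\sigma^{l+1}_{(i,j)}$ with mean $\sin(\alpha_lu^l_i)$.

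Write $e^l=\sigma^l/\sqrt{|I_l|}$. The task depends on these variables only through the unit vector $v=e^r$.

**Decoding one level** Let $D_l:\mathbb R^{I_{l+1}}\to\mathbb R^{I_l}$ sum over the last index, divide by $\sqrt{q_l}$, and apply $H_l$. It has operator norm one.

Given $\sigma^l$, the $s^l_i$ are independent and centered, with variance at most one and magnitude at most $L_l$. Hence $\mathbb E(u_i^l)^4\le4$. Using $|\sin t-t|\le t^2/2$,

$$\mathbb E\Big\|D_le^{l+1}-\frac{\alpha_ls^l}{\sqrt{|I_l|}}\Big\|^2\le\frac1{q_l}+\alpha_l^4\le2\alpha_l^4 .\tag{5}$$

**The tasks** Let $\omega>0$ be small, depending on $k$. Let $Q$ map block $l+1$ to block $l$ by $\omega^{r-l}D_l$, for $0\le l<r$, and be zero elsewhere. An example has rows

$$a^1=v+g',\qquad a^2=g,\qquad a^3=Q^\top g,\qquad a^4=\mathbf 1_{I_0}/\sqrt{|I_0|},$$

where $g$ and $g'$ are independent standard Gaussian vectors.

Fix smooth compactly supported functions $\psi$ and $\varphi$ such that:

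- $\psi=1$ and $\varphi=0$ on $[-\frac14,\frac14]$;
- $\psi=0$ outside $(-1,1)$;
- $\varphi(\lambda)=\lambda-1$ and $\varphi(-\lambda)=2-\lambda$ for $\lambda\in[1,2]$.

With an absolute constant $M_0$ that makes the loss nonnegative, let

$$\ell(u)=M_0-\psi(u_4)(\sin u_1+\sin u_2\sin u_3)+\varphi(u_4).$$

For $\|x\|\le\frac14$, Gaussian integration gives

$$F(x)=M_0-e^{-\|x\|^2/2}\sin\langle v,x\rangle-e^{-(\|x\|^2+\|Qx\|^2)/2}\sinh\langle x,Qx\rangle,$$

and therefore

$$-\nabla F(x)=v+(Q+Q^\top)x+O(\|x\|^2).\tag{6}$$

**Sign descent recovers $\sigma$** Label the $r+1=k+2$ steps by $l=r,r-1,\dots,0$, in this order. Step $l\ge1$ has size $\omega^{r+l}/\sqrt{|I_l|}$, and step $0$ has size $\lambda/\sqrt{|I_0|}$. Take $B=\lceil\omega^{-4r-4}\rceil$, so that each mini-batch gradient has error $O(\omega^{2r+2})$ in $L^2$.

Let $\hat e^l$ be block $l$ of the sign of the negative mini-batch gradient at step $l$, divided by $\sqrt{|I_l|}$. We claim that

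$$\|\hat e^l-e^l\|_2\le7\sqrt{c_l},\tag{7}$$

where the expectation is over both the prior and the mini-batches.

For $l=r$, the negative gradient is $e^r$ plus noise. The fraction of wrong signs is at most the squared norm of the noise, so (7) holds for small $\omega$.

Suppose (7) holds at $l+1$. Just before step $l$, we have $\|x\|=O(\omega^{r+l+1})\le\frac14$, and block $l+1$ of $x$ is $\omega^{r+l+1}(\hat e^{l+1}+O(\omega))$. Block $l$ of $Q^\top x$, the remainder in (6), and the mini-batch error are all $O(\omega^{2r+2})$. So block $l$ of the negative gradient is $\omega^{2r+1}(D_l\hat e^{l+1}+O(\omega))$, with the error measured in $L^2$.

By (5) and $7\sqrt{c_{l+1}}\le\alpha_l^2$, for small $\omega$ this block equals

$$\omega^{2r+1}\Big(\frac{\alpha_ls^l}{\sqrt{|I_l|}}+\Delta\Big),\qquad\|\Delta\|_2\le4\alpha_l^2 .$$

Its sign at $i$ equals $\sigma^l_i$ unless $\xi^l_i\ne c_l$ or $|\Delta_i|\ge\alpha_lc_l/\sqrt{|I_l|}$. The expected fraction of wrong signs is therefore at most $10c_l+16c_l^2\le11c_l$. This proves (7).

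At the final point, $|\langle a^4,x\rangle-\sigma\lambda|\le2\|\hat e^0-e^0\|+O(\omega)$, uniformly in $\lambda$. The loss is Lipschitz in $u_4$ with an absolute constant, and $\psi(\sigma\lambda)=0$. Choose $c_0$ small, and then $\omega$ small. By (7) and Markov's inequality, with prior probability at least $0.9$,

$$\sup_{\lambda\in[1,2]}|J(\lambda)-M_0-\varphi(\sigma\lambda)|\le0.1 .$$

On this event, a $\frac14$-optimal $\lambda$ is below $\frac32$ if $\sigma=1$, and above $\frac32$ if $\sigma=-1$. A $\frac14$-tuner therefore determines $\sigma$ with probability at least $0.6$.

**The batch does not reveal $\sigma$** Suppose $m\le d/\log^{(k)}d$. The mean of the first rows is sufficient for $v$. Equivalently, the tuner observes independent variables

$$Y_i\sim N\big(\sqrt{m/|I_r|}\;\sigma^r_i,\,1\big),\qquad i\in I_r .$$

View the variables $\sigma^l_i$, $s^l_i$ and $Y_i$ as a directed graphical model. For a sign at level $l$, fix all its non-descendants and consider the joint law of the $Y$'s descending from it. Let $\mu_l$ be the supremum, over signs and fixed values, of the total variation distance between these laws under the two values of the sign. At the last level,

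$$\mu_r\le\sqrt{m/|I_r|}=O\big((\log^{(k)}d)^{-1/2}\big).$$

We claim that

$$4q_lL_l^2\,\mu_{l+1}\le1\quad\Longrightarrow\quad\mu_l\le3\cdot2^{-L_l}.\tag{8}$$

Fix the non-descendants of $\sigma^l_i$ and condition on $s^l_i=s$. This variable has $q_lL_l^2$ children, distinguished by their coordinate on axis $l$ and their index in $[q_l]$. Every later edge of the graphical model preserves both of these. So distinct children have disjoint sets of descendants, with no edges between them, and their observations are conditionally independent.

For child $j$, write the two laws of its observations as $(1\pm y_j)\bar P_j$, where $\bar P_j$ is their average. Then $\int|y_j|\,d\bar P_j\le\mu_{l+1}$. The child has mean $\sin(b_j\pm\alpha_ls/L_l)$ for a fixed real number $b_j$. Hence the joint density of the observations, relative to $\bigotimes_j\bar P_j$, is

$$p_s=\prod_j\big(1+y_j\sin(b_j\pm\alpha_ls/L_l)\big).$$

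This is an entire function of $s$ with values in $L^1$. For complex $|s|\le2L_l$, each sine has modulus at most $\cosh2<4$. Under the hypothesis of (8),

$$\|p_s\|_{L^1}\le(1+4\mu_{l+1})^{q_lL_l^2}\le3 .$$

By Cauchy's estimates, on $[-L_l,L_l]$ the density $p_s$ is within $3\cdot2^{-L_l}$ in $L^1$ of its Taylor polynomial of degree $L_l$. By Lemma 13, the two laws of $s^l_i$ have the same moments up to that degree. The polynomial parts of the two mixtures therefore cancel, which proves (8).

For large $d$, the hypothesis of (8) holds at $l=r-1$, because $L_{r-1}=\Theta(\log^{(k+1)}d)$. It then holds at each earlier level, since $\mu_{l+1}\le3\cdot2^{-L_{l+1}}\le3L_l^{-3}$ and $L_l\to\infty$. Thus $\mu_0\le3d^{-3}$.

Finally, flip the signs at level $0$ one at a time. The laws of the batch under $\sigma=1$ and $\sigma=-1$ differ in total variation by at most $|I_0|\mu_0\le3d^{-2}$. So $\sigma$ cannot be determined with probability $0.6$, and no $\frac14$-tuner uses at most $d/\log^{(k)}d$ examples. ∎

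## D. Future work

**Longer and wider training** Theorem 4 fixes the total learning rate and uses each training example once. Corollary 6 allows one wide layer. Repeated passes, growing $\tau$ and several wide layers remain open.

**Remaining gaps** Theorem 7 needs $n/d\ge C/\varepsilon^2$, and a better exponent may be possible when $n/d$ stays fixed as $\varepsilon\to0$. We also do not know whether $o(d)$ examples always suffice to tune a constant number of sign steps with batches of size $\Theta(d)$.
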